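# One recursion for the worst-case violation of due dates with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed sequence of $n$ jobs has release dates and due dates, and at most $\Gamma$ processing times may deviate from their nominal values. Malheiros, Pessoa, Poss and Subramanian used three different dynamic programs to show that the worst-case number of tardy jobs and the worst-case total tardiness can be computed in polynomial time, with or without time-warp. We obtain all four results from one Bellman recursion, whose value functions have few pieces because they are monotone in two cases and convex in the other two. The running time matches the known $O(n^2\Gamma)$ for three of the problems. For tardiness with time-warp, it drops from $O(n^2\Gamma^2)$ to $O(n\Gamma)$.

*Keywords:* robust optimization, budget uncertainty, due date, time-warp, dynamic programming

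## 1. Introduction

Jobs $1,\dots,n$ are processed in this order on one machine. Job $i$ has a release date $r_i$ and a due date $d_i$. It lasts $p_i(\delta_i)=\bar p_i+\delta_i\hat p_i$, where the binary variable $\delta_i$ tells whether the job deviates from its nominal duration $\bar p_i$. For a positive integer budget $\Gamma$, the set of scenarios is

$$\Delta_\Gamma=\Big\{\delta\in\{0,1\}^n \;\Big|\; \sum_{i=1}^n\delta_i\le\Gamma\Big\}.$$

In the *basic* model $B$, a tardy job passes its delay on to its successor. In the *time-warp* model $TW$, the clock is reset to $d_i$ after a tardy job $i$. To treat them together, let $e_i=+\infty$ in model $B$ and $e_i=d_i$ in model $TW$. The time $s_i$ at which the machine is free for job $i$ and the completion time $t_i$ of that job are defined by $s_1=r_1$ and

$$t_i=\max(s_i,r_i)+p_i(\delta_i),\qquad s_{i+1}=\min(t_i,e_i). \tag{1}$$

The problem is to compute

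$$\max_{\delta\in\Delta_\Gamma}\ \sum_{i=1}^n f(t_i-d_i), \tag{2}$$

where $f$ is one of two functions:

- $f_0(y)$, equal to $1$ if $y>0$ and to $0$ otherwise, which counts the tardy jobs, also called *failures*;
- $f_1(y)=\max(0,y)$, which measures tardiness.

As in [1], the objective of (2) in model $M\in\{B,TW\}$ is denoted by $\phi^M$ when $f=f_0$ and by $\tau^M$ when $f=f_1$.

### 1.1. Motivation

Problem (2) is the evaluation of one schedule, or one vehicle route, against its worst scenario. It is the separation problem of exact algorithms for robust total tardiness [2]. Local search must also solve it for the sequences it visits, and time-warp is a standard penalty in routing heuristics [3, 4]. Both applications call the evaluation many times, so the routine should be short and fast.

### 1.2. Contributions

The dynamic program of Agra et al. [5] decides whether the value of (2) is zero. Malheiros, Pessoa, Poss and Subramanian [1] showed that the value itself can be found in polynomial time. Their proof, the only one we know of, has three separate parts:

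- For $\phi^B$ and $\phi^{TW}$, it uses a recursion with eight cases, each of which branches further on due date tests.
- For $\tau^B$, it derives a recursion for an auxiliary objective that adds a multiple of the completion time to the tardiness.
- For $\tau^{TW}$, it combines a formula for instances with non-restrictive release dates, a greedy algorithm for those instances, a reformulation with additional binary variables, and a recursion over blocks of jobs.

The first two parts give $O(n^2\Gamma)$ and the third gives $O(n^2\Gamma^2)$. We prove the following, where time counts arithmetic operations and comparisons.

**Theorem 1.** *The optimal value of (2) and an optimal scenario can be computed in time $O(n^2\Gamma)$ for $\phi^B$, $\phi^{TW}$ and $\tau^B$, and in time $O(n\Gamma)$ for $\tau^{TW}$.*

One algorithm handles the four objectives. It is the Bellman recursion read directly from (1), with each value function stored as a list of affine pieces (Section 2). All that remains is to count the pieces, which Sections 3 and 4 do in a few lines each. No outside result is used.

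The ingredients have precedents. Dynamic programming on piecewise linear functions of time is classical for deterministic routes [6, 7]. Gafarov, Lazarev and Werner [8] made a pseudo-polynomial recursion polynomial by bounding its number of pieces, for the problem of sequencing jobs so as to maximize total tardiness. The values and slopes that we count play the roles of the indices $\alpha$ and $\beta$ in the forward recursions of [1]. Finally, for fixed processing times, the two-slope shape of the time-warp penalty underlies the move evaluations of [3, 4]. Our contribution is to observe that these shapes survive maximization over the deviations, so that the plain backward recursion already solves all four problems.

## 2. A common recursion

For $1\le i\le n+1$, $0\le\gamma\le\Gamma$ and $s\in\mathbb R$, let $W_{i,\gamma}(s)$ be the largest value of $\sum_{j\ge i}f(t_j-d_j)$ when (1) is started from $s_i=s$ and at most $\gamma$ of the jobs $i,\dots,n$ deviate. Thus $W_{n+1,\gamma}=0$, and the value of (2) is $W_{1,\Gamma}(r_1)$.

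If job $i\le n$ completes at time $t$ and a budget $\gamma$ is left for the later jobs, the worst total violation of jobs $i,\dots,n$ is

$$G_{i,\gamma}(t)=f(t-d_i)+W_{i+1,\gamma}\big(\min(t,e_i)\big). \tag{3}$$

Maximizing over the value $x$ of $\delta_i$ gives

$$W_{i,\gamma}(s)=\max_{x\in\{0,1\},\ x\le\gamma} G_{i,\gamma-x}\big(\max(s,r_i)+p_i(x)\big). \tag{4}$$

The algorithm computes these functions for $i=n,\dots,1$ and all $\gamma$.

We call $g:\mathbb R\to\mathbb R$ *piecewise affine* if it is affine on each of finitely many intervals $(-\infty,z_1],(z_1,z_2],\dots,(z_k,+\infty)$, where $z_1<\dots<z_k$ and $k\ge0$. Jumps are allowed. We always fuse neighboring intervals that carry the same affine formula, and call the resulting intervals the *pieces* of $g$. A function is stored as the sorted list of its pieces with their formulas.

**Proposition 1.** *All functions $G_{i,\gamma}$ and $W_{i,\gamma}$ are piecewise affine. If each has at most $K$ pieces, then the optimal value of (2) and an optimal scenario can be computed in time $O(n\Gamma K)$.*

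*Proof.* The zero function has one piece and $t\mapsto f(t-d_i)$ has two. Each of (3) and (4) applies a constant number of the following operations.

- *Shifting the argument.* Each entry of the list is rewritten.
- *Passing from $g$ to $g(\max(\cdot,r))$ or $g(\min(\cdot,e))$.* The function is replaced by the constant $g(r)$ on $(-\infty,r]$, or by the constant $g(e)$ on $(e,+\infty)$. Nothing changes if $e=+\infty$.
- *Taking the sum or maximum of two functions.* The two sorted lists are merged. On each resulting interval, the two formulas are added or the larger is kept. The latter splits the interval at most once, where the two lines cross.

Each operation, including the fusing of neighbors, returns a piecewise affine function in time linear in the length of its input. Hence each of the $O(n\Gamma)$ functions is obtained in time $O(K)$.

To recover a scenario, start from $(s,\gamma)=(r_1,\Gamma)$. For $i=1,\dots,n$, let $\delta_i$ attain the maximum in (4), update $s$ by (1), and subtract $\delta_i$ from $\gamma$. This takes time $O(nK)$. □

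## 3. Number of failures

For $f=f_0$, we count the values taken by the functions.

**Proposition 2.** *If $f=f_0$, then in both models every $G_{i,\gamma}$ and $W_{i,\gamma}$ has at most $n+1$ pieces.*

*Proof.* These functions count jobs, so they take values in $\{0,\dots,n\}$ and are constant on each piece. They are nondecreasing, because (3) and (4) involve only sums, maxima and compositions of nondecreasing functions. The value therefore increases strictly from each piece to the next. □

## 4. Tardiness

For $f=f_1$, we count slopes instead. Let $\mathcal C_m$ be the set of convex piecewise affine functions on $\mathbb R$ whose slopes belong to $\{0,\dots,m\}$. Such a function is continuous and its slope increases strictly from each piece to the next, so it has at most $m+1$ pieces.

**Proposition 3.** *If $f=f_1$, then $G_{i,\gamma}$ and $W_{i,\gamma}$ belong to $\mathcal C_{n-i+1}$ in model $B$, and to $\mathcal C_1$ in model $TW$.*

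*Proof.* The set $\mathcal C_m$ contains the constants and is closed under shifts of the argument and under the maximum of two functions. Every $g\in\mathcal C_m$ is nondecreasing, so $g(\max(\cdot,r))=\max(g(\cdot),g(r))$ is in $\mathcal C_m$ too. By (4), if $G_{i,\gamma}\in\mathcal C_m$ for all $\gamma$, then $W_{i,\gamma}\in\mathcal C_m$ for all $\gamma$.

We use backward induction on $i$, starting from $W_{n+1,\gamma}=0$. Only step (3) remains to be checked.

In model $B$, $G_{i,\gamma}$ is the sum of $f_1(\cdot-d_i)\in\mathcal C_1$ and $W_{i+1,\gamma}\in\mathcal C_{n-i}$, so it belongs to $\mathcal C_{n-i+1}$.

In model $TW$, $G_{i,\gamma}$ coincides with $W_{i+1,\gamma}\in\mathcal C_1$ for $t\le d_i$, and equals $W_{i+1,\gamma}(d_i)+t-d_i$ for $t\ge d_i$. It is thus continuous, and its final slope $1$ is at least every earlier slope. Hence it is convex and belongs to $\mathcal C_1$. □

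*Proof of Theorem 1.* By Propositions 2 and 3, Proposition 1 applies with $K=n+1$ for $\phi^B$, $\phi^{TW}$ and $\tau^B$, and with $K=2$ for $\tau^{TW}$. □

**Remark 1.** *For rational data, the algorithm is also polynomial in the bit model. Scale the dates and durations to integers of absolute value at most $L$. For $f_0$, the formulas are constants and never cross, so each breakpoint is a release or due date minus at most $n$ processing times. For $f_1$, the slopes are integers between $0$ and $n$, and every intercept produced by (3) or (4) differs from an earlier intercept by an integer of absolute value $O(nL)$. The intercepts are therefore integers of absolute value $O(n^2L)$, and each breakpoint is the crossing point of two such lines.*
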